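# Control Envelopes Prove Safety with a Margin for Almost Every Neural Network Controller in a Contracting Sampled Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

VerSAILLE, due to Teuber, Mitsch and Platzer, derives the infinite-time safety of a neural network control system from a control envelope, an invariant and an unsatisfiable network query. Its soundness theorem does not say that a safe system has these ingredients. Known converse theorems assume that safety survives disturbances of the dynamics.

We prove a converse without that assumption. It covers continuous piece-wise Noetherian networks that drive a deterministic analytic plant with a fixed sampling period. The initial set must be compact, and the closed loop must be bounded and contract along its own action sequences. Fix all parameters except the biases of the $O$ action scores. Outside a set of biases of Hausdorff dimension at most $O-1$, an open postcondition has an envelope proof with a closed invariant *if and only if* it contains the closure of the reachable set. The envelope and invariant can be chosen linear, and for computable data an algorithm finds them. The dimension bound is optimal, and neither contraction nor the exceptional set can be dropped.

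## 1 Introduction

A neural network control system (NNCS) should be safe for as long as it runs. Teuber, Mitsch and Platzer [1] obtain such guarantees from differential dynamic logic (dL). One proves that a nondeterministic *control envelope* is safe and checks that the neural network (NN) obeys it on an invariant. Their soundness theorem then transfers safety to the NNCS. The theorem applies to piece-wise Noetherian NNs, and their procedure Mosaic decides the check for piece-wise linear ones.

The envelope and the invariant are inputs to this method. If the check fails, the NN may be unsafe, the envelope may be a poor choice, or no suitable envelope and invariant may exist. Can the last possibility be excluded?

Converse theorems for invariants [2, 3, 4] exclude it for systems that stay safe when a disturbance is added at all times. For an NN that selects actions by their scores, this does not follow from keeping a distance to the unsafe states, even if the plant is stable. A trajectory can approach a decision boundary forever without reaching it. Any disturbance can then trigger an action that the real system never takes. Changing a bias moves the boundary, but it also changes the trajectories, which may approach the new boundary. We show that in contracting loops this happens only for a negligible set of biases.

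**Overview.** Section 3 describes Parquet, a grid construction that proposes envelopes for a given NN. Section 4 proves that it is complete for almost every bias. The central step is that ties between scores have density zero along trajectories, unless the bias lies on one of countably many hyperplanes. Section 5 shows the limits of the result. All proofs are in Appendix A.

**Contribution.** We consider continuous piece-wise Noetherian NNs, deterministic analytic plants with a fixed period, compact initial sets and open postconditions.

- For bounded, contracting loops and almost every bias, we strengthen the soundness theorem of [1] to an equivalence between safety with a margin and the existence of an envelope proof with a closed invariant (Theorem 6).
- For computable data, that proof is found automatically. It needs neither a given envelope nor an exact NN verifier. Its envelope can be chosen to admit exactly the action sequences of the NN.
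- We show that no sound algorithm achieves this for every bias, already for ReLU NNs and contracting affine plants (Proposition 12).

**Running Example.** A room has temperature $z$. Once per time unit an NN scores two actions: heater off ($z'=-z$) and heater on ($z'=1-z$). An action with the highest score is applied until the next decision. The requirement is $z<1/2$.

## 2 Background

We write $\|\cdot\|$ for the maximum norm and its operator norm, and $B(z,\rho)$ for the closed cube of radius $\rho$ around $z$. $\mathrm{FOL}_{\mathbb R}$ is first-order real arithmetic with rational coefficients. Formulas are identified with the sets they define.

### 2.1 Neural Networks

The controller reads $z\in\mathbb R^I$ and returns scores $x\in\mathbb R^O$ and a continuous command $u\in\mathbb R^m$:
$$g_b(z)=(r(z)+b,\ v(z)).$$
Here $b\in\mathbb R^O$ is the bias of the scores, and $g=(r,v)$ is fixed. A classifier has $m=0$. A purely continuous controller has $O=1$.

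We assume that $g$ is continuous and piece-wise Noetherian [1], with activation pieces that are analytic everywhere. This includes ReLU, MaxPool, sigmoid, tanh, GELU and softmax NNs. Selecting one piece of each activation gives an analytic map $(r^\pi,v^\pi)$ on $\mathbb R^I$, called a *branch*. There are finitely many branches, and at each point $g$ agrees with one of them. A continuous selection from finitely many $C^1$ maps is Lipschitz on every cube [5, Section 4.1], so $g$ is too.

### 2.2 Differential Dynamic Logic

The dL formula $[\alpha]\psi$ says that $\psi$ holds after all executions of the hybrid program $\alpha$. With a clock $c$ and a rational period $T>0$, our plants have the form
$$\alpha_{\rm plant}\equiv\ ?(c=T);\ c:=0;\ \bigcup_{a=1}^{O}\Big(?\big(\textstyle\bigwedge_j x_a\ge x_j\big);\ z:=s_a(z,u);\ \{z'=f_a(z,u),\,c'=1\ \&\ c\le T\}\Big).$$
Any action with a maximal score may be chosen. The flow may stop early, so postconditions are checked between samples too. A new period starts only at $c=T$. The reset $s_a$ can store the last action or model discrete-time dynamics.

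We assume that $s_a$ and $f_a$ are analytic on $\mathbb R^{I+m}$ and that all solutions exist on $[0,T]$. Let $\Phi_a(\tau,z,u)$ be the state after the reset and a flow of duration $\tau$. Then $\Phi_a$ is continuous and $\Phi_a(T,\cdot,\cdot)$ is analytic. Put
$$F_a(z)=\Phi_a(T,z,v(z)),\qquad F_{a_0\dots a_{n-1}}=F_{a_{n-1}}\circ\dots\circ F_{a_0}.$$

A *$b$-run* is a sequence $(z_t,a_t)$ in which $a_t$ maximizes $r_a(z_t)+b_a$ and $z_{t+1}=F_{a_t}(z_t)$. Runs may be finite, infinite or two-sided infinite. A state is a *tie* if two actions are maximal there.

Let $\phi,\psi\in\mathrm{FOL}_{\mathbb R}$ be formulas in $z$. The set $\mathrm{Reach}$ consists of $\phi$ and all points $\Phi_{a_t}(\tau,z_t,v(z_t))$ with $\tau\in[0,T]$ on $b$-runs from $\phi$. The NNCS is *safe with a margin* if $\overline{\mathrm{Reach}}\subseteq\psi$. This condition concerns the undisturbed system only. If $\mathrm{Reach}$ is bounded and $\psi\equiv h(z)<\gamma$ for a polynomial $h$, it differs from plain safety for at most one value of $\gamma$.

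### 2.3 Envelope Proofs

An envelope $\alpha_{\rm ctrl}$ is a program that writes $x$ and $u$. A *monitor* $\zeta_c(z,c,x^+,u^+)$ is a formula that holds only if the envelope can output $(x^+,u^+)$ in the state $(z,c)$. The *mirror* $\alpha_{g_b}$ is the program that sets $(x,u)$ to $g_b(z)$. In this notation, the soundness theorem reads as follows.

**Theorem 1 (Soundness [1]).** Suppose that $\phi\wedge c=T\to[(\alpha_{\rm ctrl};\alpha_{\rm plant})^*]\psi$ is valid and has a monitor $\zeta_c\in\mathrm{FOL}_{\mathbb R}$ and an inductive invariant $\zeta_s\in\mathrm{FOL}_{\mathbb R}$. If $\zeta_s\wedge\neg\zeta_c$ has no solution with $(x^+,u^+)=g_b(z)$, then $\phi\wedge c=T\to[(\alpha_{g_b};\alpha_{\rm plant})^*]\psi$ is valid.

A useful converse must supply an invariant that proves the envelope safe. Otherwise a ReLU NN could serve as its own envelope, with $\zeta_s\equiv\top$.

**Definition 2 (Certificate).** A *certificate* is a triple $(\alpha_{\rm ctrl},\zeta_c,\zeta_s)$ that meets the hypotheses of Theorem 1, where $\zeta_s$ is a formula in $(z,c)$ that implies $\psi$. It is *closed* if $\zeta_s$ is a closed set. It is *linear* if $\zeta_c$ and $\zeta_s$ use only linear arithmetic.

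On $\zeta_s$ the mirror makes only moves of the envelope. Hence the invariant of a certificate is also inductive for the NNCS.

## 3 Parquet: Envelopes Derived from the Network

Parquet is a grid abstraction of a standard kind [2, 6], with its output written as a certificate. Round $n$ uses the closed grid cubes $Q$ of side $1/n$ and the time intervals $J_i=[(i-1)T/n,\,iT/n]$ for $1\le i\le n$.

**Definition 3 (Enclosures).** For each cube $Q$ of round $n$, fix closed rational boxes
$$S_Q\supseteq r(Q)+b,\qquad U_Q\supseteq v(Q),\qquad Y_{Q,a,i}\supseteq\Phi_a(J_i\times Q\times U_Q).$$
Their diameters must tend to $0$ as $n\to\infty$, uniformly for $Q$ in any bounded region. Let $A_Q$ be the set of actions that are maximal for some vector in $S_Q$.

Enclosures exist by uniform continuity. They can be computed if $g$ and the $\Phi_a$ are computable and $b$ is given by rational approximations. This holds for rational weights, the activations listed above and polynomial plants with rational coefficients. We then speak of *computable data*.

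**Algorithm 1 (Parquet).** For $n=1,2,\dots$:

1. Let $\mathcal Q$ be the set of cubes that meet the compact set $\phi$.
2. For $Q\in\mathcal Q$ and $a\in A_Q$, add all cubes that meet $Y_{Q,a,n}$. Repeat until nothing changes. Abandon the round if some cube is not contained in $B(0,n)$.
3. The round *succeeds* if $\psi$ contains $Q$ and $Y_{Q,a,i}$ for all $Q\in\mathcal Q$, $a\in A_Q$ and $i\le n$. In that case return
$$\zeta_s\equiv\bigvee_{Q\in\mathcal Q}\Big((z\in Q\wedge c=T)\vee\bigvee_{a\in A_Q,\ i\le n}(z\in Y_{Q,a,i}\wedge c\in J_i)\Big),$$
$$\zeta_c\equiv c\ne T\vee\bigvee_{Q\in\mathcal Q}\Big(z\in Q\wedge u^+\in U_Q\wedge\bigwedge_{a\notin A_Q}\bigvee_j x_a^+<x_j^+\Big),$$
$$\alpha_{\rm ctrl}\equiv x:=*;\ u:=*;\ ?\zeta_c(z,c,x,u).$$

**Lemma 4 (Soundness of Parquet).** For every $b$, a successful round returns a closed linear certificate. If any closed certificate exists, the NNCS is safe with a margin.

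**Running Example.** Take $r(z)=(z,0)$, so the heater may be switched on when $z\le b_2-b_1$. Let $b_1=b_2$ and start at $z=1/4$. The heater stays off and $\mathrm{Reach}=(0,1/4]$, so the system is safe with a margin. But a closed invariant must contain the tie $z=0$ at $c=T$. From there the heater can raise the temperature to $1-1/e>1/2$. Thus no closed certificate exists for this bias.

## 4 Completeness for Almost Every Bias

**Definition 5 (Contraction).** Let $k\ge1$ be an integer. A run is *$k$-contracting* if all its states satisfy $\|z_t\|\le k$ and, for each block $w=a_t\dots a_{t+k-1}$ of its actions, $F_w$ is $\tfrac12$-Lipschitz on $B(z_t,1/k)$.

Suppose a family of runs is bounded and its $n$-step maps are $C\lambda^n$-Lipschitz on cubes of a fixed radius around its states, with $\lambda<1$. Then its runs are $k$-contracting for all large $k$. The definition keeps the actions fixed, so it does not limit the effect of a changed decision. Individual modes may be unstable.

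**Theorem 6 (Completeness).** Fix a plant and an NN $g$ as in Section 2, and let $k\ge1$. There is a closed set $E_k\subseteq\mathbb R^O$ of Hausdorff dimension at most $O-1$, empty if $O=1$, with the following property. Let $b\notin E_k$, let $\phi$ be compact and $\psi$ open, and suppose that all $b$-runs from $\phi$ are $k$-contracting. Then the following are equivalent:

1. The NNCS is safe with a margin.
2. It has a closed certificate.
3. Parquet terminates, and so returns a closed linear certificate.

In this case all sufficiently late rounds succeed, and their envelopes admit exactly the same infinite action sequences from $\phi$ as $g_b$.

The union $\bigcup_k E_k$ also has dimension at most $O-1$, and it does not depend on $\phi$ or $\psi$. The theorem is not confined to irrational biases. Since $E_k$ is closed and null, the fraction of points of $\frac1n\mathbb Z^O$ in a fixed cube that lie in $E_k$ tends to $0$.

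The exceptional set is
$$E_k=\{b:\text{ some two-sided infinite }k\text{-contracting }b\text{-run has a tie at time }0\}.$$
We bound it in two steps. The first is the only place where analyticity is needed.

**Lemma 7 (Ties Are Rare).** There is a countable union $H$ of hyperplanes in $\mathbb R^O$ with the following property. For $b\notin H$, $\theta>0$ and all sufficiently large $L$, each $k$-contracting $b$-run with $L$ actions has a tie at no more than $\theta L$ of the times $0,\dots,L-1$.

The idea is to take a minimal analytic set, inside the zero set of the tie equations, that is visited with positive frequency. Minimality forces a contracting return map to preserve this set, which must then contain the fixed point of that map. There are only countably many such fixed points, and they do not depend on $b$.

Rare ties imply that the number of action sequences grows slowly, even when the bias varies a little. A long action sequence nearly determines the current state, and hence the bias at which that state is a tie. This gives the second step.

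**Lemma 8 (Size of the Exceptional Set).** $E_k$ is closed and has Hausdorff dimension at most $O-1$.

An *$\varepsilon$-pseudo-run* is a sequence $(y_t,a_t)$ in which $r_{a_t}(y_t)+b_{a_t}$ is within $\varepsilon$ of the maximal score and $\|y_{t+1}-F_{a_t}(y_t)\|\le\varepsilon$. The next lemma derives the robustness that earlier converse theorems assume.

**Lemma 9 (Shadowing).** Let $b$ and $\phi$ be as in Theorem 6. For every $\kappa>0$ there is $\varepsilon>0$ such that each $\varepsilon$-pseudo-run $(y_t,a_t)$ from $\phi$ has a $b$-run $(z_t,a_t)$ from $\phi$ with the same actions and $\|y_t-z_t\|\le\kappa$ for all $t$.

For stable plants with discrete actions, no assumption on the closed loop is left to check.

**Corollary 10 (Stable Plants).** Let $m=0$ and let all $F_a$ be contractions in a common norm. An example is $z'=Az+d_a$ with $A$ Hurwitz and no reset. For every compact $\phi$ there is a $k$ for which the contraction hypothesis of Theorem 6 holds for every NN and every bias.

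For algebraic data, counterexamples can be found exactly as well.

**Corollary 11 (Infinite-Time Bounds).** Under the hypotheses of Theorem 6, let $\phi$ be nonempty, $g$ piece-wise polynomial and the $\Phi_a$ polynomial, with all coefficients and $b$ rational. For every rational polynomial $h$, the number $h^*=\sup_{\rm Reach}h$ can be computed from these data to any precision. In particular, safety for $h<\gamma$ is decided for every rational $\gamma\ne h^*$.

**Running Example.** Both step maps are $1/e$-Lipschitz and preserve $[-1,1]$, so all runs from $[-1,1]$ are $1$-contracting. The theorem therefore applies to every NN of Section 2.1. The failure in Section 3 occurred on the line $b_1=b_2$, which lies in $E_1$ for that NN.

## 5 Limits of Completeness

**Proposition 12 (Sharpness).**

1. For every $O\ge2$, the bound $O-1$ in Theorem 6 is optimal.
2. Consider rational ReLU NNs with $b=0$, rational affine step maps that are $\frac12$-Lipschitz, and a single initial state. No algorithm accepts exactly the instances that are safe with a margin. Some of these safe instances have no certificate, closed or not.
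3. Without contraction, there is a system with bounded runs that, for every bias, is safe with a margin and has no certificate, closed or not.

## 6 Related Work

**Envelope-Based Verification.** The framework and Theorem 1 are due to [1]. Teuber, Lohar and Beckert [7] extend them to finite-precision implementations. Both papers start from a given envelope and give sufficient conditions for safety.

**Converse Theorems.** Fränzle [2], Ratschan [3] and Liu [4] obtain invariants or barrier functions from safety under disturbances. Once Lemma 9 is available, our termination argument follows this tradition. Within dL, Platzer and Qian [8] prove completeness for robust safety of differential equations on bounded time horizons. Abou El Wafa and Platzer [9] prove it for robust reachability. Girard, Pola and Tabuada [6] build finite abstractions of incrementally stable switched plants for controller synthesis. We must also account for the decision boundaries of a given controller.

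**Piece-Wise Contractions.** The closest mathematical results show that typical piece-wise contractions are asymptotically periodic. They cover planar affine maps [10], interval maps [11] and linear influence systems with perturbed thresholds [12]. Gaivão and Pires [13] give criteria in higher dimensions and apply them to affine maps on polyhedral partitions. The counting and covering scheme of Lemma 8 comes from this literature.

The obstacle in higher dimensions is that many pieces can meet at one point, which can even produce positive entropy [14]. Lemma 7 removes this obstacle for nonlinear maps and analytic boundaries, using only local contraction and only the output biases as parameters. Its Noetherian induction adapts an idea of Bell, Ghioca and Tucker [15] for the iterates of a single map. To our knowledge, Lemma 7 in this generality and Theorem 6 are new.

**Decidability.** Exact verification of NNs with sigmoid-type activations is tied to Tarski's open exponential function problem [16]. Parquet avoids this problem because enclosures suffice to refute its queries. Unbounded reachability is undecidable for piece-wise affine maps [17] and for narrow iterated ReLU NNs [18]. Proposition 12(2) uses a standard counter-machine encoding, rescaled so that every mode contracts.

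## 7 Conclusion and Future Work

For the contracting, periodically sampled loops considered here, envelope proofs capture safety with a margin exactly, outside a set of biases of codimension one.

**Future Work.** Theorem 6 does not cover nondeterministic sampling times or loops that fail to contract. It therefore does not apply to the case studies of [1] as modeled there. We have not implemented Parquet and give no bound on its number of rounds. Such a bound would call for a quantitative form of Lemma 7.

## Appendix A Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 4.** Both formulas are linear. The invariant is a finite union of closed boxes. It contains $\phi\wedge c=T$ by step 1 and implies $\psi$ by step 3.

Consider an execution of $\alpha_{\rm ctrl};\alpha_{\rm plant}$. It starts with $c=T$, so the test of the envelope gives a cube $Q\in\mathcal Q$ with $z\in Q$ and $u\in U_Q$, for which every maximal action lies in $A_Q$. If the plant chooses $a$ and flows for time $\tau\in J_i$, it ends in $Y_{Q,a,i}\times J_i$. Hence $\zeta_s$ is inductive and the envelope is safe.

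Now let $(z,c)$ satisfy $\zeta_s$. If $c\ne T$, the monitor holds. If $c=T$, step 2 ensures that $z$ lies in some $Q\in\mathcal Q$. Then $g_b(z)\in S_Q\times U_Q$, so the monitor holds for $(x^+,u^+)=g_b(z)$. The triple is therefore a certificate.

Finally, take any closed certificate. Every reachable pair $(z,c)$ satisfies $\zeta_s$ and has $c\in[0,T]$. By compactness of $[0,T]$, each $z^*\in\overline{\mathrm{Reach}}$ is the first component of a limit of such pairs. That limit satisfies $\zeta_s$, so $z^*\in\psi$. ∎

### A.2 Proofs for Section 4

Fix $k$, and put $X=B(0,k)$ and $X^+=B(0,k+1)$. Let $\Lambda\ge1$ be a Lipschitz constant for $r$ and all $F_a$ on $X^+$. "Contracting" means $k$-contracting. We use two facts.

**(F1) Limits of runs.** If the biases, states and actions of contracting runs converge termwise, the limit is a contracting run for the limit bias. Indeed, maximality of a score and the step equation are closed conditions. A Lipschitz bound on cubes of radius $1/k$ passes to the interior of the limit cube, and by continuity to its boundary.

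**(F2) Descending chains.** Call $W$ an *analytic subset* of a compact cube $D$ if $W=\{z\in D:e(z)=0\}$ for some function $e$ analytic on $\mathbb R^I$. Every nonempty family of analytic subsets of $D$ has a minimal member. This follows from Frisch's theorem [19] that the ring of germs along $D$ of real analytic functions is Noetherian. A strictly descending chain of analytic subsets would have strictly ascending vanishing ideals.

Let $\mathcal B$ be the finite set of all compositions of $k$ maps of the form $z\mapsto\Phi_a(T,z,v^\pi(z))$. Its members are analytic on $\mathbb R^I$ and do not depend on $b$.

**Lemma 13 (Contracting Branches).** There is $\rho>0$ such that, for every block from $z_t$ to $z_{t+k}$ of a contracting run, some $G\in\mathcal B$ satisfies $G(z_t)=z_{t+k}$ and $\|DG\|\le\frac23$ on $B(z_t,6\rho)$.

*Proof.* Let $w$ be the word of the block. The finitely many closed sets $\{z:G(z)=F_w(z)\}$ with $G\in\mathcal B$ cover $\mathbb R^I$, so the union of their interiors is dense. Hence, for some $G$, the point $z_t$ is a limit of points near which $G=F_w$. At such points close to $z_t$ we have $\|DG\|\le\frac12$. By continuity, $G(z_t)=z_{t+k}$ and $\|DG(z_t)\|\le\frac12$. The finitely many derivatives $DG$ are uniformly continuous on $X^+$, which gives a common $\rho\le\frac16$. ∎

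**Proof of Lemma 7.** Let $P$ be the set of points $p$ with $G(p)=p$ and $\|DG(p)\|<1$ for some finite composition $G$ of members of $\mathcal B$. Such a point is an isolated fixed point of $G$, so $P$ is countable. Put
$$h_b(z)=\prod_{\pi}\prod_{a<a'}\big(r^\pi_a(z)+b_a-r^\pi_{a'}(z)-b_{a'}\big),\qquad H=\{b:h_b(p)=0\text{ for some }p\in P\}.$$
The function $h_b$ is analytic and vanishes at every tie. The set $H$ is a countable union of hyperplanes.

Fix $b\notin H$. For $Y\subseteq\mathbb R^I$ define
$$d(Y)=\limsup_{L\to\infty}\frac1L\max\#\{0\le t<L:z_t\in Y\}.$$
The maximum ranges over contracting $b$-runs with $L$ actions, and is $0$ if there are none. The function $d$ is monotone and finitely subadditive. It suffices to prove $d(\{h_b=0\})=0$.

Suppose otherwise. Finitely many cubes of radius $\rho$ cover $X$, so $d(\{h_b=0\}\cap Q)>0$ for some $Q=B(q,\rho)$. Let $D=B(q,5\rho)$. By (F2), there is a minimal analytic subset $W=\{z\in D:e(z)=0\}$ with
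$$W\subseteq\{h_b=0\}\quad\text{and}\quad d(W\cap Q)>0.$$
Choose an integer $K$ with $1/K<d(W\cap Q)$. Let $\mathcal G$ be the finite set of compositions $G$ of between $1$ and $K$ members of $\mathcal B$ that satisfy $G(D)\subseteq D$ and $\|DG\|\le\frac23$ on $D$. For $G\in\mathcal G$, the set
$$W_G=\{z\in W:G(z)\in W\}$$
is the analytic subset of $D$ defined by $e^2+(e\circ G)^2$.

Consider a contracting $b$-run with $L$ actions. Call $t<L$ a *visit* if $z_t\in W\cap Q$. Call a visit *isolated* if none of $t+k,t+2k,\dots,t+Kk$ is a visit. Isolated visits in the same residue class modulo $k$ are more than $Kk$ apart. So there are at most $L/K+k$ isolated visits.

For any other visit $t$, there is a visit $t+jk$ with $1\le j\le K$. Apply Lemma 13 to the $j$ blocks between them and compose the resulting maps to obtain $G$. Each factor sends the cube of radius $6\rho$ around its starting state into the cube of radius $4\rho$ around its final state. Since $z_t,z_{t+jk}\in Q$, we have
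$$D\subseteq B(z_t,6\rho)\quad\text{and}\quad G(D)\subseteq B(z_{t+jk},4\rho)\subseteq D.$$
By the chain rule, $G\in\mathcal G$. Also $G(z_t)=z_{t+jk}\in W$, so $z_t\in W_G\cap Q$. Counting both kinds of visits gives
$$d(W\cap Q)\le\frac1K+\sum_{G\in\mathcal G}d(W_G\cap Q).$$

Hence $d(W_G\cap Q)>0$ for some $G\in\mathcal G$. By minimality $W_G=W$, that is, $G(W)\subseteq W$. The set $W$ is nonempty and compact, and $G$ is a contraction on $D$. So $G$ has a fixed point $p\in W$. Then $p\in P$ and $h_b(p)=0$, contradicting $b\notin H$. ∎

**Proof of Lemma 8.** The set $E_k$ is closed by (F1) and the compactness of $(X\times\{1,\dots,O\})^{\mathbb Z}$. If $O=1$ there are no ties and $E_k$ is empty. Let $O\ge2$. Fix $\theta>0$ and $b\notin H$, and take a multiple $L$ of $k$ for which Lemma 7 applies.

*Words from one point.* Let $\mathcal W(z)$ be the set of action words of length $L$ of contracting $b$-runs from $z$. In the prefix tree of $\mathcal W(z)$, each node determines a state. A node has at most $O$ children, and more than one only if its state is a tie. Each path from the root to a leaf therefore has at most $\theta L$ branching nodes. By induction on the tree, $|\mathcal W(z)|\le O^{\theta L}$.

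*Words from a small set.* By (F1), the pairs $(z',b')$ for which a given word labels a contracting $b'$-run from $z'$ form a closed set. There are finitely many words of length $L$. So each $(z,b)$ has a neighborhood in which only words of $\mathcal W(z)$ occur. Compactness of $X\times\{b\}$ now gives $\sigma\in(0,1/k]$ with the following property, where $V=B(b,\sigma)$:

> For every set $Y$ of diameter at most $\sigma$, at most $O^{\theta L}$ words of length $L$ label contracting runs that start in $Y$ and have a bias in $V$.

*Long words.* Cover $X$ by finitely many cubes $Q$ of diameter at most $\sigma$. Call a word *$Q$-feasible* if it labels a contracting run that starts in $Q$ and has a bias in $V$. Let $w$ be $Q$-feasible of length $jL$. The cube $Q$ lies within distance $1/k$ of the first state of that run. Applying Definition 5 block by block gives
$$\operatorname{diam}F_w(Q)\le\sigma\delta_j,\qquad\text{where }\delta_j=2^{-jL/k}.$$
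The property above, with $Y=F_w(Q)$, shows that $w$ has at most $O^{\theta L}$ feasible extensions by $L$ letters. By induction, the number of $Q$-feasible words of length $jL$ is at most
$$O^{\theta Lj}=\delta_j^{-\theta k\log_2O}.$$

*Covering the biases.* For each such pair $(Q,w)$ fix a point $y_{Q,w}\in F_w(Q)\cap X$. Let $b'\in E_k\cap V$, and take a two-sided contracting $b'$-run in which two actions $a\ne a'$ tie at $z_0$. Choose $Q\ni z_{-jL}$ and let $w=a_{-jL}\dots a_{-1}$. Then $w$ is $Q$-feasible and $z_0\in F_w(Q)\cap X$. Therefore
$$\big|b'_a-b'_{a'}+r_a(y_{Q,w})-r_{a'}(y_{Q,w})\big|\le2\Lambda\sigma\delta_j.$$
For each $(Q,w,a,a')$ this inequality defines a slab. The part of the slab in $V$ is covered by $C\delta_j^{-(O-1)}$ cubes of side $\delta_j$, with $C$ independent of $j$ and of the slab. So $E_k\cap V$ is covered by $C'\delta_j^{-(O-1)-\theta k\log_2O}$ such cubes, with $C'$ independent of $j$. Letting $j\to\infty$ gives
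$$\dim_{\rm H}(E_k\cap V)\le O-1+\theta k\log_2O.$$

For fixed $\theta$, countably many of the neighborhoods $V$ cover $\mathbb R^O\setminus H$, and $\dim_{\rm H}H\le O-1$. So the same bound holds for $E_k$. Now let $\theta\to0$. ∎

**Proof of Lemma 9.** We may assume $\kappa\le1$. A finite pseudo-run can be continued by exact steps, so it suffices to treat infinite ones.

*Eventual lead.* There are $n_0$ and $\eta>0$ such that, on every infinite $b$-run from $\phi$ and at all times $t\ge n_0$, the chosen score exceeds every other score by at least $\eta$. Otherwise there would be runs and times $t_i\to\infty$ at which the lead tends to $0$. Shift $t_i$ to time $0$ and pass to a termwise convergent subsequence. By (F1), the limit is a two-sided contracting $b$-run with a tie at time $0$. This contradicts $b\notin E_k$.

Choose $\kappa_1\in(0,1/k]$ with $2\Lambda^k\kappa_1\le\min\{\kappa,\eta/(4\Lambda)\}$.

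*The first $n_0$ steps.* For small $\varepsilon$, the first $n_0$ steps of every $\varepsilon$-pseudo-run from $\phi$ are matched by a $b$-run from $\phi$ with the same actions and $\|y_t-z_t\|\le\kappa_1$ for $t\le n_0$. Otherwise, take counterexamples with $\varepsilon\to0$. Along a subsequence, their first $n_0$ actions agree and their initial states converge in $\phi$. By continuity, their first $n_0$ steps then converge to a $b$-run with those actions, a contradiction.

Fix such an $\varepsilon$ that also satisfies $\varepsilon<\eta/2$ and $k\Lambda^k\varepsilon\le\kappa_1/2$. Extend the matching run to an infinite $b$-run.

*One further block.* Suppose $t\ge n_0$ and $\|y_t-z_t\|\le\kappa_1$. We claim that, for $0\le i\le k$, both sequences choose the same action at time $t+i$ and
$$\|y_{t+i}-z_{t+i}\|\le\Lambda^i(\kappa_1+i\varepsilon)\le2\Lambda^k\kappa_1.$$
The bound at $i$ puts $y_{t+i}$ in $X^+$. It also shows that each score differs by at most $\eta/4$ between the two states. The action of the run thus leads by at least $\eta/2>\varepsilon$ at $y_{t+i}$, so the pseudo-run must choose it. Applying that action gives the bound at $i+1$, and the claim follows by induction.

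Let $w$ be the common word of the block. The exact orbit of $y_t$ under $w$ stays within $\Lambda^k\kappa_1$ of the run, hence in $X^+$. Accumulating the errors of the pseudo-run and using Definition 5 gives
$$\|y_{t+k}-z_{t+k}\|\le\|y_{t+k}-F_w(y_t)\|+\|F_w(y_t)-F_w(z_t)\|\le k\Lambda^k\varepsilon+\tfrac12\kappa_1\le\kappa_1.$$
Induction over blocks, starting at $t=n_0$, completes the proof. ∎

**Proof of Theorem 6.** Lemma 8 gives the properties of $E_k$, and Lemma 4 gives (3)⇒(2)⇒(1). Assume (1).

The set $\mathrm{Reach}$ is bounded, because all sampled states lie in $X$. Its closure is a compact subset of the open set $\psi$. So there is $\mu>0$ such that $\psi$ contains every point within distance $\mu$ of $\mathrm{Reach}$. By uniform continuity, choose $0<\kappa\le\min\{1,\mu/2\}$ such that
$$\|\Phi_a(\tau,y,v(y))-\Phi_a(\tau,z,v(z))\|\le\mu/2$$
for all $a$, all $\tau\in[0,T]$ and all $y,z\in X^+$ with $\|y-z\|\le\kappa$. Take $\varepsilon$ from Lemma 9. Let $n\ge k+2$ be so large that each cube meeting $X^+$, and each of its enclosures, has diameter at most $\min\{\varepsilon,\mu\}/2$.

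A *chain* is a sequence $Q_0,a_0,Q_1,a_1,\dots$ in which $Q_0$ meets $\phi$, $a_t\in A_{Q_t}$, and $Q_{t+1}$ meets $Y_{Q_t,a_t,n}$. Each cube $Q$ generated in round $n$, together with any $a\in A_Q$, occurs in an infinite chain. Given a chain, choose $y_t\in Q_t$ with $y_0\in\phi$.

Suppose $y_t\in X^+$. The action $a_t$ is maximal for a vector within $\varepsilon/2$ of $r(y_t)+b$, so its score at $y_t$ is within $\varepsilon$ of the maximum. Also $F_{a_t}(y_t)\in Y_{Q_t,a_t,n}$, so $\|y_{t+1}-F_{a_t}(y_t)\|\le\varepsilon$. Thus, if $y_0,\dots,y_t\in X^+$, the sequence up to $y_{t+1}$ is an $\varepsilon$-pseudo-run, and Lemma 9 gives $y_{t+1}\in X^+$. By induction the whole sequence is an $\varepsilon$-pseudo-run in $X^+$.

Let $(z_t,a_t)$ be its shadowing run. Each $Q_t$ lies in $B(0,k+2)$, so the round is not abandoned. Each point of $Q_t$ is within $\mu$ of $z_t\in\mathrm{Reach}$. The box $Y_{Q_t,a_t,i}$ contains $\Phi_{a_t}(iT/n,y_t,v(y_t))$, so each of its points is within $\mu$ of $\Phi_{a_t}(iT/n,z_t,v(z_t))\in\mathrm{Reach}$. All these sets lie in $\psi$, and the round succeeds. This proves (3).

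Finally, each infinite execution of this round's envelope from $\phi$ follows a chain, given by the cubes that satisfy its tests. So it has the actions of a $b$-run. Conversely, each $b$-run from $\phi$ is an execution of the envelope by Lemma 4. ∎

**Proof of Corollary 10.** Since $m=0$, the maps $F_a$ do not depend on the NN. Let them be $\lambda$-Lipschitz in a norm $|\cdot|$ with $\lambda<1$, and put $M=\max_a|F_a(0)|$. Every ball $|z|\le R$ with $R\ge M/(1-\lambda)$ is invariant under all $F_a$. Choose one that contains $\phi$. By equivalence of norms, each composition of $k$ maps is $C\lambda^k$-Lipschitz in the maximum norm. Any sufficiently large $k$ works. ∎

**Proof of Corollary 11.** Let $\gamma$ be rational. By Theorem 6, $\gamma>h^*$ holds exactly if Parquet terminates for $\psi\equiv h<\gamma$. Also, $\gamma<h^*$ holds exactly if a state with $h>\gamma$ is reached within $t$ periods for some $t$. For fixed $t$ this is a sentence of real arithmetic, and so is decidable. Interleaving both searches over all rational $\gamma$ gives upper and lower bounds that converge to $h^*$. ∎

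### A.3 Proofs for Section 5

**Proof of Proposition 12.**

(1) Extend the running example by actions $3,\dots,O$ with $r_j=0$ and the heater off. The argument of Section 3 applies whenever $b_1=b_2$ and $b_j<b_2$ for all $j\ge3$. These biases form a set of dimension $O-1$, and the run from $z=1/4$ is $1$-contracting.

(2) The deterministic two-counter machines that do not halt from zero counters are not recursively enumerable [20]. Take any such machine, halting or not, and give its halting state a self-loop. Encode a configuration by a vector $n\in\mathbb N^d$ that holds the two counters and a $0/1$ entry for each state other than the initial one. Each transition $a$ adds a vector $\Delta^a\in\{-1,0,1\}^d$. Its guard is a conjunction of tests $n_i=0$ or $n_i\ge1$. Exactly one guard holds in each reachable configuration.

The plant has state $(p,q_1,\dots,q_d,y)$, starts at $(1,1,\dots,1,0)$, and has $f_a=0$. Action $a$ performs the reset
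$$p:=p/4,\qquad q_i:=2^{\Delta_i^a}q_i/4,\qquad y:=y/2+\chi_a,$$
where $\chi_a=1$ for the halting self-loop and $\chi_a=0$ otherwise. All these maps are $\frac12$-Lipschitz, and all runs from the initial state are $2$-contracting.

Represent the test $n_i\ge1$ by $2q_i-3p$ and the test $n_i=0$ by $3p-2q_i$. Let $r_a$ be the minimum of the linear forms in the guard of $a$. A rational ReLU NN computes $r$. By induction, the run with $b=0$ has $p>0$ and $q_i=2^{n_i}p$, so the enabled transition has a positive score and all others have negative scores. The run therefore simulates the machine.

Let $\psi\equiv y<1/2$. If the machine does not halt, then $y$ remains $0$ and the system is safe with a margin. If it halts, then $y$ reaches $1$. This proves the first claim.

For these systems, the statement that a given $\zeta_s$ is an inductive invariant of the NNCS and implies $\psi$ is a sentence of real arithmetic. If each safe instance had a certificate, enumerating formulas $\zeta_s$ would enumerate the non-halting machines. This proves the second claim.

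(3) Take $O=1$, $m=0$, $T=1$, no reset, and
$$p'=-p,\qquad y'=y-(1+p)e^{p-1}.$$
Start at $(1,1)$ and let $\psi\equiv|y|<2$. The quantity $\xi=y-e^{p-1}$ satisfies $\xi'=\xi$. It is initially $0$, so the run has $0<p\le1$ and $y=e^{p-1}$. The system is bounded and safe with a margin for every bias.

Suppose there is a certificate, and let $S$ be the slice of $\zeta_s$ at $c=T$. Then $S$ is semialgebraic, is invariant under the step map, and lies in $\psi$. From any point with $\xi\ne0$ we have $|y|\to\infty$. So $S$ lies on the curve $y=e^{p-1}$. It contains the infinitely many sampled states, so its projection to the $p$-axis contains an interval. The exponential function would then be semialgebraic on an interval, which is false. ∎
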